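\documentclass[11pt]{llncs}
\usepackage{fullpage,amsmath}
\begin{document}
\title{On-line Viterbi Decoding without Coalescence:\\ Bounded or Square-Root Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The on-line Viterbi algorithm saves memory only when its candidate paths
coalesce, and in some hidden Markov models (HMMs) they never do. We study the
\emph{loss} of an on-line decoder, the amount by which the log-probability of
its path falls short of the optimum. For $m$-state HMMs with a reset word,
which include all HMMs with positive transition probabilities, we give a
decoder that runs in $O(nm^2)$ time and whose loss is bounded by a constant on
every input of positive probability. Its expected maximum memory is
$O(m\log n)$ on any irreducible finite-state source of such inputs that can
emit the reset word. We then prove a dichotomy for every finite HMM and every
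finite-state source of sequences that the HMM can generate, for decoders that
know the source and the length $n$. Either delay $O(\log n)$ gives constant
loss with probability arbitrarily close to one, or it gives loss of order
$\sqrt n$ and no delay $o(n)$ gives a smaller order. The constants depend on
the HMM, the source, and the permitted failure probability.
\end{abstract}

\section{Introduction}

Hidden Markov models (HMMs) are a standard tool for labelling long sequences,
such as chromosomes or sensor streams. An HMM with $m$ states starts in a
random state $s_0$. In each step it moves from state $l$ to state $j$ with
probability $t_l(j)$ and emits a symbol $x$ of a finite alphabet with
probability $e_j(x)$. To decode $X=X_1\dots X_n$, we look for the state path
$S$ that maximizes $\Pr(X,S)$. The Viterbi algorithm \cite{Forney} finds this
\emph{Viterbi path} in $O(nm^2)$ time, but it stores $n$ columns of back
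pointers and outputs nothing until the input ends.

Checkpointing \cite{Grice} and divide-and-conquer methods \cite{Sieve,Flash}
save memory by reading the input repeatedly, which is impossible for a stream.
\v{S}r\'amek, Brejov\'a and Vina\v{r} \cite{SBV}, and independently Keibler et
al.\ \cite{Keibler}, instead wait until all candidate paths coalesce, and then
output their common part. The memory is proportional to the \emph{table
length}, the number of symbols that have been read but not yet labelled. For
symmetric two-state HMMs, the expected maximum table length is
$\Theta(\log n)$ \cite{SBV}. That paper conjectures similar behaviour in larger
models, and asks which HMMs need much memory.

Coalescence is forced by special words called barriers, and a series of papers
gives sufficient conditions for their existence \cite{Caliebe,LK,LS}. The
memory loss property of max-plus matrix products plays the same role
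\cite{Mairesse}. Some condition is necessary: in Section~\ref{sec:alg} we give
a four-state HMM with positive transitions in which an exact decoder must read
the whole input before labelling the first symbol.

A result for all HMMs therefore has to allow some error. The \emph{loss} of a
path $S$ is
\[
\max_{S'}\ln\Pr(X,S')-\ln\Pr(X,S).
\]
This is a total over the whole sequence, and it differs from the accuracy of
individual labels studied in \cite{NVS}. For ergodic models and table length
$D$, Jayram et al.\ \cite{Jayram} and Garg and Pichkhadze \cite{GP} obtain
competitive ratio $1+O(1/D)$, which is optimal for adversarial weights. With
bounded weights this means loss $O(n/D)$, or $O(n/\log n)$ for a logarithmic
table. We know of no better published bound that does not assume coalescence.

In this paper, we reduce this loss to a constant whenever that is possible.
First, for HMMs with a reset word (a condition only on which probabilities are
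zero), we give an algorithm that is as fast as the Viterbi algorithm up to a
constant factor. Its loss is bounded on every input of positive probability.
Its expected maximum table length is $O(\log n)$ on i.i.d., Markov and other
recurrent sources that can emit the reset word, and it needs to know neither
the source nor $n$ (Theorem~\ref{thm:reset}). The logarithm cannot be improved
in general (Theorem~\ref{thm:two}).

Second, we classify all finite HMMs on all finite-state sources of sequences
that the HMM can generate, including the HMM itself
(Theorem~\ref{thm:main}). We show that the competing paths are governed by
finitely many random walks. If the walks of largest drift coincide, a
logarithmic table gives constant loss with probability arbitrarily close to
one. Otherwise it gives loss of order $\sqrt n$, and no table of length $o(n)$
improves this order. The decoders in this second result are randomized and may
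depend on the source and on $n$.

Our main combinatorial tool adapts the magic word argument of symbolic
dynamics \cite[ch.~9]{LM} to optimal paths. The classes in
Section~\ref{sec:all} are relatives of the transition classes of \cite{AQ},
and optimal matchings appear in a similar way in the theory of max-plus
semigroups \cite{GIMM}. Steering an on-line algorithm by the off-line optima
is the idea behind work functions \cite{BLS}.

\section{Least-slack Viterbi algorithm}\label{sec:alg}

The trellis has a node $(i,j)$ for each position $i$ and state $j$. Whenever
$t_l(j)e_j(X_i)>0$, an edge of weight $\ln(t_l(j)e_j(X_i))$ leads from
$(i-1,l)$ to $(i,j)$. The \emph{score} of a path from position 0 is its weight
plus the log-probability of its initial state. Let $P(i,j)$ be the best score
of a path to $(i,j)$. The node is \emph{reachable} if $P(i,j)$ is finite. We
always assume that the input has positive probability in the HMM.

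We break ties between paths lexicographically from right to left, as the
Viterbi algorithm does when it prefers the smallest back pointer. The best
path to a reachable node is its \emph{survivor}, and the best path between two
given nodes is their \emph{geodesic}. Geodesics are unique, they depend only
on the symbols between their ends, and every part of a survivor or a geodesic
is a geodesic.

The \emph{slack} of a path from a reachable node $(i,j)$ to $(i',j')$ is
$P(i',j')-P(i,j)$ minus the weight of the path. Slack is nonnegative and
additive along a path. The loss of a complete path ending in $(n,j)$ is its
slack plus $\max_lP(n,l)-P(n,j)$.

\paragraph{An HMM without coalescence.}
Let a state consist of a letter $A$ or $B$ and the symbol 0 or 1 that the
state emits. The next symbol is uniform. If it is 1, the letter is kept with
probability $0.9$. If it is 0, then $A$ changes to $B$ with probability
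$0.81$, and $B$ changes to $A$ with probability $0.64$. Start in $(A,0)$ or
$(B,0)$ with probabilities $8/17$ and $9/17$.

By induction, the reachable node with letter $B$ leads the one with letter $A$
by $\ln(9/8)$ at every position. Edges of slack zero change the letter on 0
and keep it on 1, and all other edges have slack at least $\ln 2$. The two
survivors never meet, and the first label of the Viterbi path depends on the
parity of all later zeros. Any decoder that outputs this label before reading
$X_n$ thus loses at least $\ln(9/8)$ with probability at least $1/2$. The
usual truncation rule, which labels position $i$ by the best survivor at
position $i+D$, does much worse. It uses an edge of positive slack whenever
$X_{i+D}=0$, so its expected loss is linear for every $D\le n/2$.

\paragraph{Reset words and width.}
For a word $x$, let $M_x(j,j')$ be the best weight of a path across $x$ from
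state $j$ to state $j'$. The \emph{support} of a matrix is the set of pairs
with finite entries. A \emph{reset word} is a word $u$ for which the support
of $M_u$ is a nonempty product $I\times J$; this is Kaijser's subrectangularity
condition \cite{Kaijser}. Its \emph{diameter} is the maximum of
\[
M_u(j,j')+M_u(l,l')-M_u(j,l')-M_u(l,j')
\]
over $j,l\in I$ and $j',l'\in J$. We fix a finite set $U$ of reset words of
diameter at most $\Delta$, and call their occurrences \emph{resets}. If all
transition probabilities are at least $t>0$, every symbol that can be emitted
is a reset word of diameter at most $2\ln(1/t)$. If the transition matrix is
primitive and the emission probabilities are positive, all words of a suitable
length are reset words.

A geodesic \emph{spans} a word if it leads from its first position to its
last. A word has at most $m^2$ spanning geodesics. At each position of $x$,
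count the nodes that they visit. The smallest of these counts is the
\emph{width} $\omega(x)$. We use it only for words crossed by some path, so
$1\le\omega(x)\le m$.

\paragraph{The algorithm.}
We cut the input into blocks $Y_1,Y_2,\dots$ ending at positions
$n_1<n_2<\dots$. Throughout, we maintain the current column of the ordinary
table $P$, regardless of what has been output. Round $q$ takes place when
block $Y_{q+1}$ is closed. It selects a \emph{plan} $S_q$, which is a path
from position 0 to $n_{q+1}$, and extends the output along $S_q$ up to
position $n_q$.

The first plan is the best survivor at $n_2$. For $q\ge2$, we run the Viterbi
algorithm over $Y_qY_{q+1}$ from the last output node, and choose the end
state for which the resulting path has the \emph{least slack}. Let $r_q$ be
the slack of the whole path $S_q$, so that $r_1=0$. When the input ends, we
output the best-scoring completion of the output so far.

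The block lengths are controlled by two variables, initially $\kappa=m$ and
$r^*=0$.
\begin{enumerate}
\item To form a block, try $\ell=1,2,4,\dots$. Read until the block has
$m\ell$ symbols. Close it if its first $\ell$ symbols contain a reset and have
width at most $\kappa$.
\item After round $q$, if $r_q>r^*+(2m^2+1)\Delta$, decrease $\kappa$ by one
and set $r^*=r_q$.
\end{enumerate}

To compute the width of $\ell$ symbols, we run the Viterbi algorithm from each
state in turn and mark the nodes on all tracebacks. This takes $O(\ell m^3)$
time, which is $O(m^2)$ per symbol of the block. Resets are found by a finite
automaton, and apart from these tests each symbol takes part in at most three
Viterbi passes. The total time is therefore $O(nm^2)$. The table holds at most
two blocks, with $O(m)$ numbers per symbol.

\section{Memory requirements of on-line decoding}

In this section, we first show that small loss can require a logarithmic
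table. We then analyze the algorithm above, and finally treat arbitrary HMMs.
The letters $C$ and $c$ denote positive constants that do not depend on $n$
and may change from line to line.

\subsection{Symmetric two-state HMMs}

In the model of \cite{SBV}, states $A$ and $B$ switch with probability $t$,
and they emit 0 and 1, respectively, with probability $1-e$, where
$0<t,e<1/2$. Put $T=\ln\frac{1-t}{t}$, $h=\ln\frac{1-e}{e}$ and
$K=\lceil 2T/h\rceil$. The table length found in \cite{SBV} for exact decoding
is necessary even for bounded loss, including its leading constant.

\begin{theorem}\label{thm:two}
Let $K\ge3$ and $0<\varepsilon<1$, and let the input be uniform i.i.d. For
every on-line decoder, with probability tending to one, either the loss
exceeds $n^{\varepsilon/2}$ or the table length reaches
$D=\lfloor(1-\varepsilon)\ln n/\ln(1/\cos(\pi/K))\rfloor$.
\end{theorem}

\begin{proof}
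In each step, the difference $d=P(i,A)-P(i,B)$ is clipped to $[-T,T]$ and then
changed by $+h$ on symbol 0 or $-h$ on symbol 1. The edges $BA$, $AB$, $BB$,
$AA$ leaving position $i$ have slacks $(d+T)^+$, $(T-d)^+$, $(d-T)^+$,
$(-T-d)^+$.

Call a word $y$ of length $D$ \emph{confined} if in every nonempty prefix the
zeros outnumber the ones by between 1 and $K-1$. The function $\sin(\pi x/K)$
is an eigenfunction, with eigenvalue $\cos(\pi/K)$, of the simple random walk
killed at 0 and $K$. Hence a uniform word is confined with probability at
least $\frac12\sin(\pi/K)\cos^{D-1}(\pi/K)$.

Consider a stretch $1^Kyz$ with $y$ confined and $|z|=K+1$. After $1^K$ we
have $d\le-T$. Thus $|d|\le T-\delta$ throughout $y$, where
$\delta=\min\{h,2T-(K-1)h\}>0$. Suppose that $z=0^{K+1}$ and the first symbol
of $y$ is labelled $B$. The path then either uses an edge $BA$ of slack at
least $\delta$ within the stretch, or stays in $B$ and has slack $h$ on the
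last edge. The case of $z=1^{K+1}$ and label $A$ is symmetric.

Divide the input into stretches of length $D+2K+1$. In each of them, with
conditional probability at least $cn^{\varepsilon-1}$, the decoder either
incurs slack $\delta$ or has not labelled the first symbol of $y$ before
reading $z$. In the latter case its table has length at least $D$. With
probability tending to one, there are $\Omega(n^\varepsilon/\log n)$ such
stretches.\qed
\end{proof}

\subsection{Multi-state HMMs with a reset word}

The analysis rests on two facts. A geodesic spanning the whole input has
bounded total slack, and our plans keep meeting these geodesics, although the
algorithm cannot identify them.

\begin{lemma}\label{lem:exchange}
Let a path $\gamma$ cross a reset between positions $p$ and $p'$, and let
$(i,j)$ be a reachable node with $i\ge p'$.
\begin{enumerate}
\item[(i)] If $\gamma$ starts at a reachable node at position 0 and has slack
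$r$, then some path agrees with $\gamma$ up to $p$, ends in $(i,j)$, and has
slack at most $r+\Delta$.
\item[(ii)] If $\gamma$ is a geodesic ending in $(i,j)$, then its part from
$p'$ on is reachable and has slack at most $\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma$ cross the reset word $u$ from state $a$ to $a'$, and let the
survivor of $(i,j)$ cross it from $l$ to $l'$. Then
$P(p',a')\ge P(p,l)+M_u(l,a')>-\infty$. Cross $u$ optimally from $a$ to $l'$
and then follow the survivor. This path has weight
\[
M_u(a,l')+P(i,j)-P(p,l)-M_u(l,l')\ \ge\ M_u(a,a')+P(i,j)-P(p',a')-\Delta .
\]
For (i), prepend the part of $\gamma$ up to $p$, whose score is at least
$P(p',a')-r-M_u(a,a')$. For (ii), the part of $\gamma$ from $p$ on weighs at
least as much as this path, and its part across $u$ weighs $M_u(a,a')$.\qed
\end{proof}

\begin{lemma}\label{lem:width}
If $x$ occurs in $y$, then $\omega(y)\le\omega(x)$. If equality holds, then at
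a position attaining $\omega(x)$ the geodesics spanning $x$ and the geodesics
spanning $y$ visit the same nodes.
\end{lemma}

\begin{proof}
A geodesic spanning $y$ restricts to a geodesic spanning $x$. At the given
position, the set of nodes for $y$ is thus a subset of the set for $x$. The
former has at least $\omega(y)$ elements and the latter has $\omega(x)$.\qed
\end{proof}

\begin{lemma}\label{lem:slack}
Suppose that every block contains a reset. Then every plan exists and
$r_{q+1}\le r_q+\Delta$. For $q<q'$, let $Y=Y_1\dots Y_{q'+1}$, and let $F$ be
the number of blocks among $Y_{q+1},\dots,Y_{q'}$ whose width exceeds
$\omega(Y)$. Then
\[
r_{q'}-r_q\le(2m^2+F)\Delta .
\]
\end{lemma}

\begin{proof}
Any path that agrees with $S_i$ up to $n_i$ and reaches $n_{i+2}$ has slack at
least $r_{i+1}$. Lemma~\ref{lem:exchange}(i), applied to a reset in $Y_{i+1}$,
gives such a path of slack at most $r_i+\Delta$. This proves the first claim
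and accounts for the $F$ wide blocks.

Let $\Gamma$ be the set of geodesics that span $Y$ and end in reachable nodes.
Since $Y_1$ contains a reset, Lemma~\ref{lem:exchange}(ii) shows that their
slacks after position $n_1$ add up to at most $m^2\Delta$.

Now let $q\le i<q'$ and $\omega(Y_{i+1})=\omega(Y)$. The part of $S_i$ across
$Y_{i+1}$ is a geodesic. By Lemma~\ref{lem:width} it meets a geodesic $\gamma$
spanning $Y$. The common node is reachable, so $\gamma\in\Gamma$. Follow $S_i$
to this node and then $\gamma$ to $n_{i+2}$. This shows that $r_{i+1}-r_i$ is
at most the total slack of $\Gamma$ between $n_i$ and $n_{i+2}$. Each edge
lies in at most two of these intervals, so these increments add up to at most
$2m^2\Delta$.\qed
\end{proof}

A \emph{source} is a random infinite sequence. Call it \emph{recurrent} if for
every word that it can emit there are $\ell$ and $p>0$ such that, given any
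past, the word occurs within the next $\ell$ symbols with probability at least
$p$. Examples are i.i.d.\ sequences, irreducible Markov chains, the output of
any irreducible HMM, and an arbitrary sequence in which each symbol is
independently replaced by a uniform one with a fixed positive probability.

\begin{theorem}\label{thm:reset}
On every input of positive probability, the least-slack algorithm has loss at
most $2m(m^2+1)\Delta$. If such inputs come from a recurrent source that can
emit a word of $U$, then the expected maximum table length is $O(\log n)$, and
the expected table length at any given position is $O(1)$.
\end{theorem}

\begin{proof}
Suppose that $\kappa$ is decreased after round $q'$. Let $q$ be the round of
the previous decrease, or $q=1$ if there was none, and let $Y$ be the input
read so far. The blocks $Y_{q+2},\dots,Y_{q'}$ have width at most the old
value of $\kappa$. If $\omega(Y)$ were at least this value,
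Lemma~\ref{lem:slack} would apply with $F\le1$, and there would be no
decrease. So the new value of $\kappa$ is still at least $\omega(Y)$. By
Lemma~\ref{lem:width}, $\kappa$ is therefore always at least the width of the
input read so far.

In particular, there are at most $m-1$ decreases. Each raises $r^*$ by at most
$(2m^2+2)\Delta$, and the last plan has slack at most $r^*+(2m^2+1)\Delta$.
The last closed block has not been output and contains a reset. By
Lemma~\ref{lem:exchange}(i), the output can be completed to the end node of
the Viterbi path with additional slack at most $\Delta$. This gives the bound
on the loss. If no round takes place, the loss is zero.

Let $w$ have the least width among the words that the source can emit. Then
always $\kappa\ge\omega(w)$. Let $T_p$ be the number of symbols after position
$p$ needed to see both $w$ and a reset. By recurrence,
$\Pr(T_p>x)\le Ce^{-cx}$ for all $p$. A block that begins at position $p$ has
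at most $2mT_p$ symbols. The table length is therefore at most
$4m\max_{p\le n}T_p$, whose expectation is $O(\log n)$.

If the table has length at least $x$ at position $i$, one of its two blocks
fills at least half of it. Thus $4mT_p\ge\max\{x,i-p\}$ for some $p\le i$.
Summing over $p$ gives an exponential tail in $x$, uniformly in $i$.\qed
\end{proof}

For primitive transitions and positive emissions, we can also omit the width
tests and use blocks of a fixed, sufficiently large length $D$. On a recurrent
source, only blocks without $w$ count towards $F$ in Lemma~\ref{lem:slack}.
The table length is then at most $2D$, and the expected loss is at most
$(2m^2+1)\Delta+Cne^{-cD}$.

\subsection{Arbitrary HMMs}\label{sec:all}

We now drop the assumption of a reset word. The input comes from a
\emph{finite-state source}, that is, from a second finite HMM, possibly equal
to the first. Neither has to be irreducible. We only require that every output
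of the source has positive probability in the decoded HMM. We write $O_P$ and
$o_P$ for bounds in probability.

The source eventually enters a closed irreducible set of its states. Fix this
set, and let $\mathcal L$ be the set of words that it can emit. Any two words
of $\mathcal L$ occur one after the other in a third. As the language of an
irreducible sofic shift, $\mathcal L$ contains a \emph{synchronizing} word,
that is, a word $w$ such that $xw,wy\in\mathcal L$ implies $xwy\in\mathcal L$
\cite[sec.~3.3]{LM}. Words of $\mathcal L$ that contain it inherit this
property. By Lemma~\ref{lem:width}, we can thus choose a nonempty
synchronizing word $w$ whose width $k$ is the least in $\mathcal L$. Fix a
position of $w$ attaining the width, call it the \emph{centre}, and let $Q$ be
the set of $k$ states visited there. Every geodesic across $w$ passes
through $Q$.

Let $\mathcal S$ consist of the words $v$ that begin with $w$ and satisfy
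$vw\in\mathcal L$. This set is closed under concatenation. For
$v\in\mathcal S$, let $G_v$ be the $Q\times Q$ matrix of best weights between
the centres of the first and the last $w$ in $vw$. Then $G_{vv'}$ is the
max-plus product of $G_v$ and $G_{v'}$.

\begin{lemma}\label{lem:bijection}
Let $v_1,\dots,v_N\in\mathcal S$. For all but at most $m^4$ indices $h$, the
geodesics spanning $v_1\dots v_Nw$ induce a bijection from $Q$ at the $h$-th
centre to $Q$ at the next centre.
\end{lemma}

\begin{proof}
Two geodesics that share two nodes coincide between them. So for each pair of
spanning geodesics, there is at most one $h$ such that they share a node at
the $h$-th centre but not at the next. Exclude these indices. At any other
index, the geodesics define a map. By Lemma~\ref{lem:width}, it is defined on
all of $Q$ and is onto.\qed
\end{proof}

\paragraph{Classes.}
Let $R_v$ be the support of $G_v$, viewed as a relation. Applying
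Lemma~\ref{lem:bijection} to a high power of $v$ shows that $R_v$ contains a
permutation. Composition with $R_v$ therefore never makes a relation smaller.
Choose $v_0$ so that $E=R_{v_0}$ is as large as possible. After replacing
$v_0$ by $v_0^{k!}$, the relation $E$ is reflexive. Then $E\subseteq EE$, so
by maximality $E$ is transitive. We call the equivalence classes of this
preorder \emph{classes}, and write $\alpha\le\beta$ for their order.

For any permutation $\sigma\subseteq R_v$, the relation $ER_vE$ contains
$\sigma E$ and $E\sigma$. By maximality,
\begin{equation}\label{eq:order}
ER_vE=\sigma E=E\sigma .
\end{equation}
Thus $\sigma$ permutes the classes and preserves their order and sizes. This
permutation of classes is determined by $ER_vE$.

Put $w^*=v_0v_0w$. From the time when the source enters its closed set, scan
the input greedily for disjoint occurrences of $w^*$. In each, place a
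\emph{mark} at the centre of the $w$ that begins the second $v_0$. The matrix
between any two marks has the form $G_{v_0}G_vG_{v_0}$, with support
(\ref{eq:order}). We carry the names of the classes from each mark to the next
along the corresponding permutation.

Take a maximum-weight perfect matching between the nodes of class $\alpha$ at
marks $h$ and $h+1$, joining matched nodes by geodesics. Let $\xi_h(\alpha)$ be
its weight divided by $|\alpha|$. A decoder can \emph{follow the matchings} of
a class by always waiting for the next marked occurrence. It can also finish
after the last mark, since the input can be extended to a further mark.

\begin{lemma}\label{lem:walk}
Consider marks $i<j$. The following bounds are uniform in $i$, $j$ and the
input.
\begin{enumerate}
\item[(i)] A node of class $\alpha$ at mark $i$ is joined to a node of class
$\beta$ at mark $j$ if and only if $\alpha\le\beta$. For given $\alpha$ and
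$\beta$, the weights of these geodesics differ by $O(1)$.
\item[(ii)] If $\alpha=\beta$, these geodesics, as well as the paths that
follow the matchings, have weight $\sum_{h=i}^{j-1}\xi_h(\alpha)+O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim of (i) is (\ref{eq:order}). In the fixed matrix $G_{v_0}$,
rows of the same class have the same support, and so do columns of the same
class. They thus differ by bounded amounts, which gives the second claim.

For (ii), let $g_{ij}$ be the largest of these geodesic weights. The matchings
form $|\alpha|$ paths of average weight $\sum\xi_h(\alpha)$, none heavier than
$g_{ij}$. It therefore suffices to show $g_{ij}\le\sum\xi_h(\alpha)+O(1)$.

Apply Lemma~\ref{lem:bijection} to the segments between consecutive marks.
This divides the interval into at most $2m^4+1$ pieces, each a single excluded
segment or a run of other segments. On a single segment the inequality follows
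from (i). On a run, the bijections take each node to an equal or higher class.
As the class sizes are fixed, they preserve every class. They give $|\alpha|$
geodesics across the run in class $\alpha$, each within $O(1)$ of the best by
(i). The maximum matchings weigh at least as much in total, so the inequality
holds on the run. Finally, $g$ is subadditive over the pieces, because a
geodesic from $\alpha$ to $\alpha$ is in $\alpha$ at every intermediate
mark.\qed
\end{proof}

\paragraph{Random walks.}
From the second mark on, the reachable nodes of $Q$ form a fixed union of
classes, closed upwards. We discard the other classes.

The states of the source at the ends of the marked occurrences form a finite
Markov chain. Stop at the first marked occurrence, other than the very first,
at which this chain is in a recurrent state. Let $\theta$ be the history of
the source, both states and symbols, up to this time. It takes countably many
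values. Until the proof of Theorem~\ref{thm:main}, we condition on $\theta$
and let the constants depend on it.

End a \emph{cycle} whenever the chain is back in the same state and the
accumulated permutation of classes is the identity. The corresponding marks
are \emph{boundaries}, numbered from 0 at the end of $\theta$. Successive
returns of the chain give i.i.d.\ permutations, and a random walk on a finite
group returns to the identity in a time with an exponential tail. Hence the
cycles are i.i.d.\ and their lengths have exponential tails. Let $L_j$ be the
total length of the first $j$ cycles, and $N(n)\le n$ the number of cycles
completed by position $n$. The input after boundary $N(n)$ has length
$O_P(1)$.

Let $\eta_i(\alpha)$ be the sum of $\xi_h(\alpha)$ over cycle $i$. These
vectors are i.i.d., and are bounded by a constant times the length of the
cycle. A class is \emph{top} if $E[\eta_1(\alpha)]$ takes the largest value,
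$\mu$. We call $\theta$ \emph{degenerate} if almost surely $\eta_1(\alpha)$ is
the same for all top classes.

\paragraph{Excursions.}
Assume that $\theta$ is degenerate. Staying in one top class need not be
enough, since the Viterbi path can wait for an unusually profitable place to
move to another. We show that a decoder can find an almost equally good place.

Given the history up to some time, a \emph{completion} is a possible
continuation of the source up to the next end of a cycle. Ends of cycles are
recognized by a finite automaton, since the permutations depend only on
supports. Given a completion of length $T$, leave its last $|w^*|$ steps
untouched. In the rest, repeatedly delete a stretch if three things agree at
its two ends: the state of the automaton, the state of the source, and the
support of $M_x$ for the part $x$ of the completion read so far. The result is
a completion whose length is at most a fixed constant; call all completions
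within this bound \emph{short}. The altered part keeps its support. Thus the
matrix of the cycle keeps its support, and its finite entries change by
$O(T)$. By Lemma~\ref{lem:walk}(ii), so does $\eta$.

Fix a top class $\alpha^*$. The \emph{gain} of a path between two marks is its
weight minus the sum of $\xi_h(\alpha^*)$ between them. The partial sums of
$\xi_h$ for two top classes agree at all boundaries. They differ by $O(1)$ at
the other marks, because a short completion is always possible. So between any
two marks, a geodesic or a matching path within one top class has gain $O(1)$.

An \emph{excursion} is a path between two boundaries that lies in a retained
class at every boundary, and in a non-top class at every interior boundary.
Let $W_{ij}$ be the largest gain of an excursion from boundary $i$ to $j$. For
small $\lambda>0$,
\begin{equation}\label{eq:tail}
E\bigl[e^{\lambda W_{ij}}\bigr]\le Ce^{-c(j-i)} .
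\end{equation}
Indeed, there are $O((j-i)^k)$ nondecreasing sequences of classes. Fix one of
them. Bound the gain in the first cycle, the last cycle, and the fewer than
$k$ cycles that change class by a constant times their length. By
Lemma~\ref{lem:walk}(ii), the remaining cycles contribute at most $O(1)$ plus
a sum of independent terms $\eta_h(\alpha)-\eta_h(\alpha^*)$ with $\alpha$
non-top. These terms have negative means, so their moment generating functions
are less than one at a small $\lambda$. Summing over the sequences gives
(\ref{eq:tail}).

\begin{lemma}\label{lem:record}
Let $\alpha<\beta$ be top classes, and let $H_N$ be the largest gain of an
excursion from $\alpha$ to $\beta$ within the first $N$ cycles. For any
$\delta,\varepsilon\in(0,1)$ there are a constant $C$ and numbers $y_n\ge-C$
such that, for all large $n$,
\[
\Pr(H_{\lfloor\delta n\rfloor}<y_n)\le\varepsilon
\quad\mbox{and}\quad
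\Pr(H_n>y_n+C)\le\varepsilon .
\]
\end{lemma}

\begin{proof}
Fix one possible cycle $z$. Choose $p_0\in(0,1/2]$ so that any short
completion followed by $z$ has conditional probability at least $2p_0$. Choose
an integer $R$ with $(1-p_0)^R\le\varepsilon$, and put
$N=\lfloor\delta n/R\rfloor-1$. Let $y=y_n$ be a quantile with
\[
\Pr(H_{N+1}\ge y)\ \ge\ p_0\ \ge\ \Pr(H_{N+1}>y).
\]
Since $H_{N+1}\ge H_1>-\infty$, we have $y\ge-C$. The first inequality of the
lemma follows by considering $R$ disjoint groups of $N+1$ cycles.

Reveal the source step by step. Let $\rho$ be the first time before the end of
cycle $N$ at which appending some short completion and then $z$ would produce
an excursion from $\alpha$ to $\beta$ of gain above $y$. Put $\rho=\infty$ if
there is none. Then $2p_0\Pr(\rho<\infty)\le\Pr(H_{N+1}>y)$, so
$\Pr(\rho<\infty)\le1/2$. If $\rho$ is finite, let cycle $j$ contain step
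$\rho+1$, and let $T$ be the number of its steps after $\rho$. Given the
history up to $\rho$, the variable $T$ has a uniformly exponential tail.

Suppose that an excursion counted in $H_N$ has gain above $y+x$, where
$x\ge0$. The condition defining $\rho$ holds one step before the end of its
last cycle. Hence $\rho$ is finite, and the excursion either lies after cycle
$j$ or includes it. The former has conditional probability at most
$\Pr(H_N>y+x)$.

In the latter case, we claim that its gain up to boundary $j$ is at most
$y+O(T)$. If step $\rho$ also belongs to cycle $j$, shorten the actual
completion from time $\rho-1$, keeping the nodes of the excursion at the
boundaries. This loses at most $O(T)$. If the excursion is not yet in $\beta$
at boundary $j$, lead it into $\beta$ across $z$ at cost $O(1)$. The result
has gain at most $y$ by the minimality of $\rho$, which proves the claim. If
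instead cycle $j$ begins at time $\rho$, the same argument with a one-step
completion bounds the gain up to boundary $j-1$ by $y+O(1)$. This bound also
holds if the excursion starts there, since $y\ge-C$. Cycle $j$ then adds
$O(T)$.

The gain after boundary $j$ has an exponential tail by (\ref{eq:tail}).
Altogether,
\[
\Pr(H_N>y+x)\le\tfrac12\bigl(\Pr(H_N>y+x)+Ce^{-cx}\bigr),
\]
and so $\Pr(H_N>y+x)\le Ce^{-cx}$. Within the first $n$ cycles, every
excursion of at most $N/2$ cycles lies in one of $O(n/N)=O(1)$ fixed groups of
$N$ consecutive cycles. By (\ref{eq:tail}), all longer excursions have gain
below $y$ with probability tending to one. Taking $x$ large gives the second
inequality.\qed
\end{proof}

We can now prove the dichotomy. Decoders may be randomized, and may depend on
the source and on $n$.

\begin{theorem}\label{thm:main}
Consider a finite HMM and a finite-state source whose outputs have positive
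probability in the HMM. Exactly one of the following holds.
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$ there is $C$ such that, for all large
$n$, some decoder with table length at most $C\log n$ has loss at most $C$
with probability at least $1-\varepsilon$.
\item[(b)] The same holds with loss $C\sqrt n$ in place of $C$. Moreover,
there is $c>0$ such that any decoders with table length $o(n)$ have, for all
large $n$, loss at least $c\sqrt n$ with probability at least $c$.
\end{enumerate}
Case (a) holds if and only if every possible $\theta$ is degenerate.
\end{theorem}

\begin{proof}
For the upper bounds, we may assume that the decoder knows $\theta$. It reads
$D=\lceil\ln n\rceil$ symbols and samples $\hat\theta$ from the conditional
distribution of $\theta$. The total variation distance between the laws of
$(\hat\theta,X)$ and $(\theta,X)$ is the expected distance between the
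conditional distributions of $\theta$ given $D$ symbols and given $n$ symbols.
This tends to zero by martingale convergence. Finitely many values of $\theta$
carry all but an arbitrarily small probability, so the constants may depend on
$\theta$. A decoder whose table would grow too long outputs arbitrary states.
The gaps between marks are $O(\log n)$ with probability tending to one.

\paragraph{Upper bound for degenerate $\theta$:}
Divide the input into $k$ equal parts. For small $\delta$, the law of large
numbers gives $k$ fixed groups of $\lfloor\delta n\rfloor$ consecutive cycles
that lie in the respective parts with probability tending to one. Apply
Lemma~\ref{lem:record} to each pair of top classes $\alpha<\beta$ to obtain
thresholds $y_n(\alpha,\beta)$. Choose a chain $\alpha_0<\dots<\alpha_r$ of top
classes, with $0\le r<k$, that maximizes
$y^*=\sum_{j=1}^r y_n(\alpha_{j-1},\alpha_j)$.

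The decoder outputs a survivor ending in $\alpha_0$ at boundary 0, and then
follows the matchings. In part $j\le r$, at each mark, it looks $C\log n$
symbols ahead. It searches for a path from its current node to class
$\alpha_j$ at a later mark of this part, of gain at least
$y_n(\alpha_{j-1},\alpha_j)-C_0$, where $C_0$ is the constant of
Lemma~\ref{lem:walk}(i). It takes the first such path, and follows the
matchings of $\alpha_j$ for the rest of the part.

Except with probability $\varepsilon+o(1)$, part $j$ contains an excursion
from $\alpha_{j-1}$ to $\alpha_j$ that reaches the threshold. By
(\ref{eq:tail}) and the exponential tails of cycle lengths, all excursions of
gain at least $-C$ span $O(\log n)$ symbols with probability tending to one.
So the search succeeds. With probability $1-O(\varepsilon)-o(1)$, the score of
the decoder is therefore at least
\[
Z+y^*-O_P(1),\qquad\mbox{where }Z=\sum_{i\le N(n)}\eta_i(\alpha^*).
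\]

The classes of the Viterbi path at the boundaries are nondecreasing. Between
boundaries 0 and $N(n)$, it thus consists of an initial excursion, at most $k$
stays in top classes joined by excursions, and a final excursion. Some of
these may be absent. The stays have gain $O(1)$. By Lemma~\ref{lem:record},
the joining excursions have total gain at most $y^*+O(1)$ with probability
$1-O(\varepsilon)$. The initial excursion gains at most $O_P(1)$ by
(\ref{eq:tail}). For the final one, a union bound over the position where its
first cycle begins gives
\[
\Pr\Bigl(\max_iW_{i,N(n)}>x\Bigr)
\le\sum_{s\ge0}\sum_{j\ge1}\Pr(W_{0j}>x,\ L_{j+1}>s)
=\sum_{j\ge1}E\bigl[L_{j+1}\mathbf 1_{W_{0j}>x}\bigr].
\]
By the Cauchy--Schwarz inequality and (\ref{eq:tail}), this tends to zero as
$x\to\infty$. Weights outside these boundaries are nonpositive. Hence the
Viterbi score is at most $Z+y^*+O_P(1)$ with probability $1-O(\varepsilon)$.
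Rescaling $\varepsilon$ gives the bound in (a).

\paragraph{Upper bound for any $\theta$:}
Put $\bar\eta_i(\alpha)=\eta_i(\alpha)-E[\eta_1(\alpha)]$. Consider a path of
finite score that is in class $\beta_i$ at the boundary where cycle $i$
begins. It changes class fewer than $k$ times, and the longest cycle has
length $O_P(\log n)$. By Lemma~\ref{lem:walk}(ii), uniformly over such paths,
the score is at most
\begin{equation}\label{eq:upper}
\mu N(n)+\sum_{i\le N(n)}\bar\eta_i(\beta_i)+O_P(\log n).
\end{equation}
Following the matchings of a top class $\alpha$ gives score at least
\begin{equation}\label{eq:lower}
\mu N(n)+\sum_{i\le N(n)}\bar\eta_i(\alpha)-O_P(1).
\end{equation}
Both sums are $O_P(\sqrt n)$ by Kolmogorov's maximal inequality, which gives
the upper bound in (b).

\paragraph{Lower bound:}
Condition on a nondegenerate $\theta$ of positive probability. Let $\alpha$
and $\alpha'$ be top classes whose increments are not almost surely equal.
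Consider a decoder with table length at most $D=o(n)$. An output of
probability zero has infinite loss. In any other output, replace the part
across the marked copy of $w$ at each boundary by a geodesic. The score does
not decrease, and the path now has classes $\beta_i$ as in (\ref{eq:upper}).

When cycle $i$ begins, consider the last boundary whose copy of $w$ has been
completely labelled, and let $\beta_i'$ be the class there. Put
$\beta_i'=\alpha$ if there is no such boundary, or if the output so far has
probability zero. Then $\beta_i'$ is independent of cycle $i$, so the partial
sums of $\bar\eta_i(\beta'_i)$ form a martingale. With
$N=\lfloor n/E[L_1]\rfloor$, define
\[
V=\max\Bigl\{\sum_{i\le N}\bar\eta_i(\alpha),\ \sum_{i\le N}\bar\eta_i(\alpha')\Bigr\}
-\sum_{i\le N}\bar\eta_i(\beta_i').
\]
By the central limit theorem,
$E[V]=\frac12E\bigl|\sum_{i\le N}(\bar\eta_i(\alpha)-\bar\eta_i(\alpha'))\bigr|
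\ge c\sqrt n$, while $E[V^2]=O(n)$. The Paley--Zygmund inequality gives
$\Pr(V\ge c\sqrt n)\ge c$, for a smaller $c$ that does not depend on the
decoder.

For an output of positive probability, both $\beta$ and $\beta'$ change $O(k)$
times. Up to index $N(n)$, they differ only within $D+2$ indices after the
start or after a change of $\beta$. Also $N(n)-N=o_P(n)$. By Donsker's
theorem, the largest absolute sum of $\bar\eta_i$ for one class over $o(n)$
consecutive indices among the first $n$ is $o_P(\sqrt n)$. Subtracting
(\ref{eq:upper}) from the better of the bounds (\ref{eq:lower}) for $\alpha$
and $\alpha'$, we see that the loss is at least $V-o_P(\sqrt n)$. This proves
(b), which excludes (a).\qed
\end{proof}

Both cases occur. By Theorem~\ref{thm:reset}, case (a) holds whenever the
source is irreducible and can emit a reset word. The symmetric two-state HMM
with $t=0$, a uniform initial state and uniform input is in case (b): its two
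states are top classes whose scores differ by a simple random walk.

\section{Conclusion}

In this paper, we have shown that on-line decoding with a logarithmic table
does not depend on coalescence if a constant factor in the probability of the
path is allowed. For HMMs with a reset word, three Viterbi passes and a width
test achieve this on every recurrent source that can emit the word. For
arbitrary finite HMMs and finite-state sources, the only obstacle is a tie in
drift between two different random walks, and it costs order $\sqrt n$ at
every sublinear delay.

Several questions remain. The constant in the table length depends on the
waiting time for a word of least width, for which we have no general bound.
How large is it for gene finding models? Can the factor $m^3$ in the loss of
the least-slack algorithm be reduced? Finally, Theorem~\ref{thm:main} does not
provide an efficient construction of its decoders. Which HMMs without a reset
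word admit bounded loss when neither the source nor $n$ is known?

\end{document}
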